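# Dimension-Free Iteration Complexity of the Intrinsic Scaled Riemannian Nonmonotone Conjugate Gradient Method on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei recently proposed a scaled nonmonotone conjugate gradient (CG) method on the Stiefel manifold and proved, under a Lipschitz condition, that a subsequence of its gradients tends to zero. For the same method under the same condition, we prove that an $\epsilon$-critical point is found in $O(\epsilon^{-2})$ iterations, with an explicit dimension-free constant. This order is optimal among dimension-free bounds. It is attained without restarts, although the directions may violate both the sufficient descent condition and the angle condition. We also extend Mei's conclusion to every continuously differentiable objective. Under the Lipschitz condition, convergence to a nondegenerate minimizer of a $C^2$ function is R-linear, and the monotone version has the usual Łojasiewicz rates for function values. Two examples with constant trial steps show that the whole gradient sequence need not tend to zero and that the unscaled method can fail.

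**Keywords:** Riemannian optimization; Stiefel manifold; conjugate gradient method; inverse retraction; iteration complexity

**MSC:** 65K05; 90C30; 90C60

## 1. Introduction

We study the problem

$$\min_{X\in St(n,p)} f(X),\qquad St(n,p)=\{X\in\mathbb R^{n\times p}\mid X^TX=I_p\}, \tag{1}$$

where $f$ is continuously differentiable. Eigenvalue computations and Procrustes problems have this form, and CG methods suit large instances because they use only gradients and little storage [1].

Dai and Yuan [2] introduced a CG parameter that gives convergence under the weak Wolfe conditions. Dai [3] modified it to work with the nonmonotone Armijo rule of Grippo, Lampariello and Lucidi [4]. On manifolds, Ring and Wirth [5] analyzed CG with nonexpansive vector transports, and Sato and Iwai [6] enforced nonexpansiveness by scaling. Sato [7] and Zhu [8] extended the methods of [2] and [3], respectively, and Zhu and Sato [9] replaced the transport by an inverse retraction. Mei [10] combined Dai's parameter with the scaled inverse QR retraction. Under a Lipschitz condition, Theorem 2 of [10] states that the resulting method, ISRNCG, satisfies

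$$\liminf_{k\to\infty}\|\operatorname{grad}f(X_k)\|=0. \tag{2}$$

The global convergence theorems of [2,3,7–9] have the same conclusion. The proof in [10] rests on the divergence of the harmonic series. Made quantitative, it bounds the number of iterations needed for $\|\operatorname{grad}f(X_k)\|\le\epsilon$ only by $\exp(O(\epsilon^{-2}))$.

The order $O(\epsilon^{-2})$ is known for Riemannian gradient descent [11] and for nonmonotone methods with gradient-related directions [12]. For CG and momentum methods, it has been obtained by controlling every direction. The methods of Chan-Renous-Legoubin and Royer [13], Neumaier, Kimiaei and Azmi [14], and Leggio and Scuppa [15] use restart tests. Liu et al. [16] regularize the CG parameter so that the directions are gradient-related. ISRNCG has no such safeguard, and we are not aware of an earlier polynomial bound for it.

Our contributions are the following.

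(i) Under the hypothesis of [10], and for all admissible parameters, ISRNCG needs $O(\epsilon^{-2})$ iterations, and $\min_{j\le k}\|\operatorname{grad}f(X_j)\|$ is square summable. Without the Lipschitz condition, (2) still holds, with an explicit iteration bound (Theorem 1).

(ii) Under the hypothesis of [10], a run that converges to a nondegenerate minimizer of a $C^2$ function does so R-linearly. For the monotone line search, we obtain rates under a Łojasiewicz inequality (Theorem 2).

(iii) The exponent $2$ cannot be lowered in a dimension-free bound (Theorem 3). For constant trial steps, which the algorithm allows, the lower limit in (2) need not be a limit (Theorem 4), and (2) can fail for the unscaled method, whose convergence was observed only numerically in [10] (Theorem 5).

The directions in Theorem 4 are not gradient-related, so Theorem 1 does not follow from the analyses above. Our proof starts from the Dai–Yuan recursion [2] and keeps a square that is usually discarded. Dai [17] used this recursion in a similar way to show that sufficient descent holds at most iterations. That alone does not control the step lengths. The additional observation is that Mei's transport is not divided by the step length, so a short backtracked step contracts the recursion. Together, these facts bound the sum of the reciprocals of the predicted decreases.

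Section 2 collects facts about the QR retraction. Section 3 recalls the method and estimates its directions. Section 4 proves the convergence theorems, Section 5 gives the examples, and Section 6 concludes.

## 2. Notation and Preliminaries

We use the Frobenius inner product and norm. We write $\operatorname{sym}A=(A+A^T)/2$, $\operatorname{skew}A=(A-A^T)/2$ and $b^\pm=\max\{\pm b,0\}$. The notation $x\lesssim y$ means $x\le cy$ with $c$ independent of the running indices, and $x\asymp y$ means $x\lesssim y\lesssim x$.

A matrix $\xi$ is tangent to $St(n,p)$ at $X$ when $\operatorname{sym}(X^T\xi)=0$. If $G$ is the Euclidean gradient of $f$, then

$$\operatorname{grad}f(X)=G-X\operatorname{sym}(X^TG)=(I-XX^T)G+X\operatorname{skew}(X^TG). \tag{3}$$

The QR retraction $Y=R_X(\xi)$ is defined by $X+\xi=YW$, where $Y\in St(n,p)$ and $W$ is upper triangular with positive diagonal. Since $W^TW=I+\xi^T\xi$, all singular values of $W$ are at least $1$. Every upper triangular $U$ satisfies

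$$\|U\|\le\sqrt2\,\|\operatorname{sym}U\|. \tag{4}$$

The inverse retraction is known [10,18]. We include a proof of the form that we need.

**Lemma 1.** *Let $X,Y\in St(n,p)$. A tangent vector $\xi$ with $R_X(\xi)=Y$ exists if and only if all leading principal minors of $X^TY$ are positive. It is then unique and smooth in $(X,Y)$, and it equals $R_X^{-1}(Y):=YU-X$, where $U$ is the upper triangular solution of $\operatorname{sym}(X^TYU)=I$. In particular, $R_Y^{-1}(X)$ exists whenever $R_X^{-1}(Y)$ does.*

**Proof.** Put $M=X^TY$. We need an upper triangular $U$ with positive diagonal such that $MU=I+\Omega$ with $\Omega$ skew-symmetric. The leading $j\times j$ blocks then satisfy $\det M_j\det U_j=\det(I+\Omega_j)>0$, which proves necessity.

Conversely, let the minors be positive. Suppose that $U\ne0$ is upper triangular with $MU$ skew-symmetric, and let column $j$ be its first nonzero column. The first $j-1$ columns of $MU$ vanish, and hence so do the first $j$ entries of column $j$. This contradicts the invertibility of $M_j$. Thus $U\mapsto\operatorname{sym}(MU)$ is a linear bijection from the upper triangular matrices to the symmetric matrices. The solution is therefore unique and smooth, and the determinant identity makes its diagonal positive. □

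**Lemma 2.** *If $Y=R_X(\xi)$, then $\|Y-X\|\le2\|\xi\|$. If also $\|\xi\|\le1/5$, then $\|R_Y^{-1}(X)\|\le4\|\xi\|$.*

**Proof.** Write $X+\xi=Y(I+V)$. The diagonal entries of $I+V$ are positive eigenvalues, so they are no smaller than its least singular value. Hence $\operatorname{tr}V\ge0$. Taking norms gives $\|\xi\|^2=2\operatorname{tr}V+\|V\|^2$, so $E=Y-X=\xi-YV$ satisfies $\|E\|\le2\|\xi\|$.

By Lemma 1, $R_Y^{-1}(X)=XU-E$ for an upper triangular $U$. Since $Y^TX=I-Y^TE$ and $\operatorname{sym}(Y^TE)=E^TE/2$, tangency at $Y$ gives

$$\operatorname{sym}U=\operatorname{sym}(Y^TEU)+\tfrac12E^TE.$$

For $\|E\|\le2/5$, (4) yields $\|U\|\le\frac35\|U\|+\frac3{10}\|E\|$. Therefore $\|XU-E\|\le2\|E\|\le4\|\xi\|$. □

Section 5 uses the $C^{1,1}$ form of Whitney's extension theorem.

**Lemma 3** ([19], Chapter VI). *Let $\{X_k\}$ be a bounded sequence in a Euclidean space. Suppose that numbers $f_k$ and vectors $g_k$ satisfy, for all $k,l$,*

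$$\|g_k-g_l\|\lesssim\|X_k-X_l\|,\qquad |f_l-f_k-\langle g_k,X_l-X_k\rangle|\lesssim\|X_k-X_l\|^2. \tag{5}$$

*Then some function with Lipschitz gradient has value $f_k$ and gradient $g_k$ at every $X_k$.*

## 3. The Intrinsic Scaled Riemannian Nonmonotone Conjugate Gradient Method

Write

$$g_k=\operatorname{grad}f(X_k),\qquad d_k=-\langle g_k,\eta_k\rangle,\qquad F_k=\max_{0\le i\le\min\{m-1,k\}}f(X_{k-i}).$$

The following is Algorithm 2 of [10]. The tolerance there only determines when the run stops, so we let the run continue while $g_k\neq0$.

**Algorithm 1 (ISRNCG).** Choose $\delta,\lambda\in(0,1)$, an integer $m\ge1$, bounds $0<\alpha_{\min}\le\alpha_{\max}$ and $X_0\in St(n,p)$. Set $\eta_0=-g_0$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Choose any trial step $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. Let $\alpha_k$ be the first of $\bar\alpha_k,\lambda\bar\alpha_k,\lambda^2\bar\alpha_k,\dots$ such that
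$$f(R_{X_k}(\alpha_k\eta_k))\le F_k-\delta\alpha_kd_k. \tag{6}$$
2. Set $s_k=\alpha_k\eta_k$, $X_{k+1}=R_{X_k}(s_k)$ and
$$\mathcal T_k=R_{X_{k+1}}^{-1}(X_k),\qquad v_k=\min\{1,\|\eta_k\|/\|\mathcal T_k\|\}\,\mathcal T_k. \tag{7}$$
3. With $b_k=\langle g_{k+1},v_k\rangle$, set
$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{d_k+b_k^+},\qquad \eta_{k+1}=-g_{k+1}+\beta_{k+1}v_k. \tag{8}$$

The unscaled method IRNCG (Algorithm 1 of [10]) uses $v_k=\mathcal T_k$ instead.

For short steps, $\mathcal T_k$ is close to $-\alpha_k\eta_k$, whereas the transported directions in [8,9] are close to $\eta_k$. Our proof uses the factor $\alpha_k$, so it makes no claim about those methods.

Define

$$w_k=\alpha_kd_k,\qquad t_k=\frac{\|\eta_k\|^2}{d_k^2},\qquad D_k=d_k+b_k^-,\qquad S_K=\sum_{k<K}\frac1{\|g_k\|^2}.$$

The predicted decrease $w_k$ also equals $\|s_k\|/\sqrt{t_k}$. The next lemma is the Dai–Yuan recursion, written as an identity.

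**Lemma 4.** *As long as the gradients are nonzero, $d_k>0$ and the line search terminates. With $e_k=\|g_k\|/d_k-1/\|g_k\|$, we have*

$$d_{k+1}=\beta_{k+1}D_k\le\|g_{k+1}\|^2\big(1+\|g_{k+1}\|\sqrt{t_k}\big), \tag{9}$$

$$t_{k+1}+e_{k+1}^2=\frac1{\|g_{k+1}\|^2}+\frac{\|v_k\|^2}{D_k^2}. \tag{10}$$

**Proof.** We have $d_0=\|g_0\|^2$. If $d_k>0$, then (6) holds for all small steps, and (8) gives

$$d_{k+1}=\beta_{k+1}(d_k+b_k^+)-\beta_{k+1}b_k=\beta_{k+1}D_k>0.$$

The inequality in (9) follows from $\beta_{k+1}\le\|g_{k+1}\|^2/d_k$ and $b_k^-\le\|g_{k+1}\|\|\eta_k\|$. Dividing $\|\eta_{k+1}+g_{k+1}\|^2=\beta_{k+1}^2\|v_k\|^2$ by $d_{k+1}^2$ gives (10). □

Put $a=\min\{\alpha_{\min},1/8\}$ and divide the iterations into three classes:

$$\mathcal I_1=\{k:\alpha_k\ge a\},\quad \mathcal I_2=\{k:\alpha_k<a,\ \|s_k\|\le\tfrac15\},\quad \mathcal I_3=\{k:\alpha_k<a,\ \|s_k\|>\tfrac15\}.$$

The following lemma supplies one estimate for each class.

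**Lemma 5.** *If $g_0,\dots,g_{K-1}$ are nonzero, then*

$$\sum_{k<K}\frac1{d_k}\le2S_K,\qquad \sum_{k<K,\ k\in\mathcal I_2}t_k\le\frac43S_K,\qquad \max_{k<K}t_k\le S_K. \tag{11}$$

**Proof.** Let $\rho_k=\|v_k\|/\|\eta_k\|\le1$. Since $D_k\ge d_k$, the last term of (10) is at most $\rho_k^2t_k$. Summing, and using $t_0=\|g_0\|^{-2}$ and $e_0=0$, we obtain

$$t_{K-1}+\sum_{k<K-1}(1-\rho_k^2)t_k+\sum_{k<K}e_k^2\le S_K.$$

All terms are nonnegative and $S_K$ increases with $K$, which proves the third estimate. For $k\in\mathcal I_2$, Lemma 2 gives $\rho_k\le4\alpha_k\le1/2$, which proves the second. Finally, $1/d_k=\|g_k\|^{-2}+e_k/\|g_k\|$, so the Cauchy–Schwarz inequality proves the first. □

## 4. Global Convergence

For $r\ge0$, let

$$\omega(r)=\sup\big|D(f\circ R_X)(t\xi)[\xi]-D(f\circ R_X)(0)[\xi]\big|,$$

where the supremum is over $X\in St(n,p)$, unit tangent vectors $\xi$ at $X$, and $0\le t\le r$. The function $\omega$ is nondecreasing. By compactness, $\omega(r)\to0$ as $r\to0$ for every $C^1$ function $f$. The hypothesis of [10] is the following.

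**Assumption 1.** *The function $f$ is $C^1$, and there is $L>0$ such that $\omega(r)\le Lr$ for all $r\ge0$.*

**Remark 1.** The restriction of a function with Lipschitz gradient satisfies Assumption 1. For $r\le1$, this follows from compactness and the smoothness of $R$. For $r\ge1$, it suffices to bound the speed of $Y(t)=R_X(t\xi)$. Differentiating $YW=X+t\xi$ gives $Y'=\xi W^{-1}-YW'W^{-1}$ and $\operatorname{sym}(W'W^{-1})=\operatorname{sym}(Y^T\xi W^{-1})$. Hence $\|Y'\|\le1+\sqrt2$ by (4).

Let $\Delta=f(X_0)-\min f$. We call $\{jm,\dots,jm+m-1\}$ the $j$th block and denote the smallest $w_k$ in it by $\mu_j$. The next lemma contains the standard line search estimates (compare [3,8]).

**Lemma 6.** *If the first $J$ blocks are completed, then $\sum_{j<J}\mu_j\le\Delta/\delta$. If $\alpha_k<\bar\alpha_k$, and in particular if $k\in\mathcal I_2$, then*

$$\omega(\|s_k\|/\lambda)>\frac{1-\delta}{\sqrt{t_k}}. \tag{12}$$

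*Under Assumption 1, (12) implies $w_k\ge\lambda(1-\delta)/(Lt_k)$.*

**Proof.** By (6), $F_k$ is nonincreasing, and $f(X_{k+1})\le F_{jm}-\delta\mu_j$ for every $k$ in block $j$. Thus $F_{(j+1)m}\le F_{jm}-\delta\mu_j$, and the first claim follows by summation.

If $\alpha_k/\lambda$ was rejected, then $f(R_{X_k}(s_k/\lambda))-f(X_k)>-\delta w_k/\lambda$. By the mean value theorem, the derivative of $f\circ R_{X_k}$ in the direction $\eta_k/\|\eta_k\|$ exceeds $-\delta/\sqrt{t_k}$ somewhere between $0$ and $s_k/\lambda$. At $0$ it equals $-1/\sqrt{t_k}$. This proves (12). The last claim follows from $w_k=\|s_k\|/\sqrt{t_k}$. □

Let $K_\epsilon$ be the first $k$ with $\|g_k\|\le\epsilon$, and let $\gamma_k=\min_{j\le k}\|g_j\|$. We can now state the main result.

**Theorem 1.** *Let $f$ be $C^1$, run Algorithm 1 with any admissible parameters and trial steps, and put $B=m^2\Delta/\delta$.*

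*(i) Given $\epsilon>0$, choose $h>0$ with $\omega(h)\le(1-\delta)\epsilon/(3\sqrt m)$. Then*

$$K_\epsilon<m+\max\left\{\frac{16B}{a\epsilon^2},\ \frac{6B}{\lambda h\epsilon},\ \frac{100B^2}{\epsilon^2}\right\}.$$

*In particular, every infinite run satisfies (2). If $\omega(r)=O(r^\nu)$ with $0<\nu\le1$, then $K_\epsilon=O(\epsilon^{-1-1/\nu})$.*

*(ii) Under Assumption 1, put*

$$C=\frac2a+\frac{4L}{3\lambda(1-\delta)},\qquad N=2BC+25B^2,\qquad C_1=C+5\sqrt N.$$

*Then, for every $\epsilon>0$,*

$$K_\epsilon<m+\frac N{\epsilon^2}.$$

*Moreover, every infinite run satisfies $\sum_{k\ge m-1}\gamma_k^2\le\mathrm e\,C_1B$, and hence $\gamma_k=o(k^{-1/2})$.*

**Proof.** We may assume $g_0\ne0$, so that $\Delta>0$.

(i) It suffices to bound every positive multiple $K=mJ\le K_\epsilon$ by the stated maximum. For such $K$, we have $S_K\le mJ/\epsilon^2$. By (11), at most $J/4$ indices $k<K$ have $d_k<\epsilon^2/(8m)$, and at most $4J/27$ indices $k<K$ in $\mathcal I_2$ have $t_k>9m/\epsilon^2$. Hence at least $J/2$ blocks contain no index of either kind. Let $k$ belong to such a block.

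- If $k\in\mathcal I_1$, then $w_k\ge a\epsilon^2/(8m)$.
- If $k\in\mathcal I_2$, then (12) gives $\omega(\|s_k\|/\lambda)>\omega(h)$. Thus $\|s_k\|>\lambda h$ and $w_k\ge\lambda h\epsilon/(3\sqrt m)$.
- If $k\in\mathcal I_3$, then $w_k\ge1/(5\sqrt{S_K})\ge\epsilon/(5\sqrt K)$.

Lemma 6 now yields

$$\frac K{2m}\min\left\{\frac{a\epsilon^2}{8m},\ \frac{\lambda h\epsilon}{3\sqrt m},\ \frac{\epsilon}{5\sqrt K}\right\}\le\frac B{m^2}.$$

Solving for $K$ in each of the three cases proves the bound. In an infinite run no gradient vanishes, so the finiteness of every $K_\epsilon$ gives (2). The Hölder case follows by taking $h$ proportional to $\epsilon^{1/\nu}$.

(ii) Let $K=mJ$ with $g_0,\dots,g_{K-1}$ nonzero. On $\mathcal I_1$, $\mathcal I_2$ and $\mathcal I_3$, the quantity $1/w_k$ is at most $1/(ad_k)$, $Lt_k/(\lambda(1-\delta))$ and $5\sqrt{t_k}$, respectively. The Cauchy–Schwarz inequality, Lemma 6 and (11) therefore give

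$$\frac{K^2}B\le\sum_{j<J}\frac1{\mu_j}\le\sum_{k<K}\frac1{w_k}\le CS_K+5K\sqrt{S_K}. \tag{13}$$

For $y=K/\sqrt{S_K}$, it follows that $y^2\le BC+5By\le BC+\frac{25}2B^2+\frac12y^2$. Hence $K^2\le NS_K$. If $K\le K_\epsilon$, then $S_K\le K/\epsilon^2$, and so $K\le N/\epsilon^2$. This proves the iteration bound.

Substituting $K\le\sqrt{NS_K}$ into (13), we obtain

$$\sum_{k<K}\frac1{w_k}\le C_1\sum_{k<K}\frac1{\|g_k\|^2}\qquad(K=m,2m,\dots). \tag{14}$$

Since $S_{mJ}\le mJ/\gamma_{mJ-1}^2$, the inequality between the harmonic and geometric means gives

$$\gamma_{mJ-1}^2\le\frac{C_1mJ}{\sum_{j<J}1/\mu_j}\le C_1m(\mu_0\cdots\mu_{J-1})^{1/J}.$$

Carleman's inequality states that $\sum_{J\ge1}(\mu_0\cdots\mu_{J-1})^{1/J}\le\mathrm e\sum_j\mu_j$. As $\gamma_k$ is nonincreasing,

$$\sum_{k\ge m-1}\gamma_k^2\le m\sum_{J\ge1}\gamma_{mJ-1}^2\le\mathrm e\,C_1B.$$

A nonincreasing summable sequence is $o(1/k)$, which completes the proof. □

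**Remark 2.** Each iteration evaluates one gradient. For fixed $f$ satisfying Assumption 1 and $k<K_\epsilon$, (11) gives $t_k=O(\epsilon^{-4})$ and (9) gives $d_k=O(\epsilon^{-2})$. Lemma 6 then gives $1/\alpha_k=O(\epsilon^{-6})$. The total number of function evaluations is therefore $O(\epsilon^{-2}\log(1/\epsilon))$.

Faster rates hold under additional structure. Analogous rates are classical for methods that control every direction [20,21]. Here that control must be derived, or replaced by (14).

**Theorem 2.** *Suppose that Assumption 1 holds and that the run is infinite.*

*(i) Let $m$ be arbitrary. If $f$ is $C^2$ and $X_k\to X_*$, where the Riemannian Hessian is positive definite, then the convergence is R-linear.*

*(ii) Let $m=1$ and $f_\infty=\lim f(X_k)$. Suppose that there are $c,r>0$ and $\theta\in[1/2,1)$ such that*

$$\|\operatorname{grad}f(X)\|\ge c\,(f(X)-f_\infty)^\theta\quad\text{whenever }0<f(X)-f_\infty<r. \tag{15}$$

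*If $\theta=1/2$, then $f(X_k)-f_\infty$ and $\gamma_k$ tend to zero R-linearly. If $\theta>1/2$, then*

$$f(X_k)-f_\infty=O(k^{-1/(2\theta-1)}),\qquad \gamma_k=O(k^{-\theta/(2\theta-1)}).$$

For real analytic $f$, (15) holds with some $\theta$, by the Łojasiewicz gradient inequality and the compactness of the level set $\{f=f_\infty\}$.

**Proof.** (i) All estimates in this part are for large $k$. By Theorem 1, $X_*$ is critical. Hence

$$\phi_k:=f(X_k)-f(X_*)\asymp\|g_k\|^2\asymp\|X_k-X_*\|^2.$$

Lemma 1 gives $s_k,\mathcal T_k\to0$. Lemma 2 and the Lipschitz continuity of the gradient give

$$\|g_{k+1}\|\lesssim\|g_k\|+\min\{\|s_k\|,\|\mathcal T_k\|\}. \tag{16}$$

For $X$ near $X_*$, the functions $f\circ R_X$ are uniformly strongly convex on a fixed small ball. Thus, for some $\kappa>0$,

$$f(X_{k+1})\ge f(X_k)-w_k,\qquad f(X_k)\ge f(X_{k+1})+\langle g_{k+1},\mathcal T_k\rangle+\kappa\|\mathcal T_k\|^2.$$

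Adding these inequalities and multiplying by the scaling factor in (7), we get

$$b_k+\kappa\|v_k\|\|\mathcal T_k\|\le\alpha_{\max}d_k.$$

Consequently, $b_k^+\lesssim d_k$ and $\|v_k\|^2\le\|v_k\|\|\mathcal T_k\|\lesssim D_k$. The first bound, with (8) and (9), gives $\|g_k\|^2\lesssim d_k\le D_k$. By (16), it follows that $\|g_{k+1}\|\|v_k\|\lesssim D_k$. Now (10) gives $t_k\lesssim\|g_k\|^{-2}$, and Lemma 6 gives

$$w_k\ge\min\left\{\alpha_{\min}d_k,\ \frac{\lambda(1-\delta)}{Lt_k}\right\}\gtrsim\|g_k\|^2.$$

Next we bound $q_k=\|g_{k+1}\|/\|g_k\|$. By (9),

$$\|s_{k+1}\|\le\alpha_{\max}d_{k+1}\sqrt{t_{k+1}}\lesssim\|g_{k+1}\|(1+q_k),$$

so (16) gives $1+q_{k+1}\lesssim1+q_k$. By (6), $\phi_{k+1}\le\phi_{k-i}$ for some $0\le i<m$. Hence $q_{k-i}\cdots q_k\lesssim1$, and the smallest factor is bounded. At most $m-1$ applications of $1+q_{j+1}\lesssim1+q_j$ then give $q_k\lesssim1$.

Therefore $\delta w_k\ge c'\phi_{k+1}$ for some $c'>0$, and (6) yields $(1+c')\phi_{k+1}\le F_k-f(X_*)$. It follows that $F_{k+m}-f(X_*)\le(F_k-f(X_*))/(1+c')$, which proves (i).

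(ii) Put $\phi_k=f(X_k)-f_\infty>0$ and $Y_K=\sum_{k<K}\phi_k^{-2\theta}$. After decreasing $c$, we have $\|g_k\|\ge c\phi_k^\theta$ for all $k$. By (6) and (14),

$$\sum_{k<K}\frac1{\phi_k-\phi_{k+1}}\le\frac{C_1}\delta S_K\le C_2Y_K,\qquad C_2=\frac{C_1}{\delta c^2}. \tag{17}$$

The Cauchy–Schwarz inequality gives

$$Y_K^2\le C_2Y_K\sum_{k<K}\frac{\phi_k-\phi_{k+1}}{\phi_k^{4\theta}}\le C_2Y_K\int_{\phi_K}^\infty u^{-4\theta}\,du\le C_2Y_K\phi_K^{1-4\theta}.$$

With $\tau=2\theta/(4\theta-1)$, we conclude that

$$\phi_K^{4\theta-1}\le C_2/Y_K,\qquad Y_{K+1}\ge Y_K+(Y_K/C_2)^\tau.$$

If $\theta=1/2$, then $Y_K$ grows geometrically. Otherwise, $\tau<1$ and $x_K=C_2^{-\tau}Y_K^{\tau-1}$ is bounded, so

$$Y_{K+1}^{1-\tau}-Y_K^{1-\tau}\ge Y_K^{1-\tau}\big((1+x_K)^{1-\tau}-1\big)\gtrsim1.$$

Then $Y_K\gtrsim K^{(4\theta-1)/(2\theta-1)}$. This proves both rates for $\phi_K$. The rates for $\gamma_k$ follow from (17), because

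$$\frac{K^2}{\phi_K}\le\sum_{k=K}^{2K-1}\frac1{\phi_k-\phi_{k+1}}\le\frac{2C_1K}{\delta\gamma_{2K}^2}.\qquad\square$$

## 5. Worst-Case Examples

### 5.1. Optimality of the Exponent

We transfer the lower bound of Carmon et al. [22] to the Stiefel manifold. Section 4 of [22] constructs, for each $K$, a smooth function $H:\mathbb R^K\to\mathbb R$ with the following properties.

- $H(0)-\inf H\le12K$ and $\|\nabla H\|\le23\sqrt K$.
- $\nabla H$ is $\ell$-Lipschitz for an absolute constant $\ell$.
- If $y_j=0$ for all $j>k$, then $\partial_jH(y)=0$ for all $j>k+1$.
- If $y_K=0$, then some $j$ satisfies $|y_j|<1$ and $|\partial_jH(y)|>1$.

**Theorem 3.** *For all $K,p\ge1$, there are a smooth $f$ on $St(K+p,p)$ and a point $X_0$ such that $\Delta\le1$, Assumption 1 holds with $L=\ell+1$, and every run of Algorithm 1 from $X_0$ satisfies*

$$\|g_k\|>\frac1{131\sqrt K}\qquad(0\le k<K).$$

*The same bound holds for any feasible method in which the columns of $X_{k+1}$ lie in the span of the columns of $X_0,g_0,\dots,g_k$.*

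**Proof.** Algorithm 1 has the span property by Lemma 1 and induction. Let $\sigma=1/(46\sqrt K)$, let $x$ be the first column of $X$, and set

$$f(X)=\sigma^2H(x_1/\sigma,\dots,x_K/\sigma).$$

Choose $X_0$ with its first $K$ rows zero. Then $\Delta\le12K\sigma^2\le1$. The Euclidean gradient has a first column $u$ with $\|u\|\le1/2$, and its other columns vanish.

For a unit tangent vector $\xi$ with first column $\xi_1$, the first column of $R_X(t\xi)$ moves along a great circle through the angle $\arctan(t\|\xi_1\|)$. Its velocity and acceleration have norms at most $1$ and $2$. Hence Assumption 1 holds with $L=\ell+1$.

By (3) and induction, rows $k+1,\dots,K$ of $X_k$ vanish. For $k<K$, there is therefore an index $j$ with $|x_j|<\sigma<|u_j|$. The second form of (3) gives

$$\sqrt2\,\|g_k\|\ge\|(I-xx^T)u\|\ge|u_j|-|x_j|\,\|u\|>\sigma/2.\qquad\square$$

### 5.2. A Noncritical Accumulation Point

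In the remaining examples, we prescribe the iterates and then interpolate an objective, following the general strategy of Powell [23]. For vectors $\eta,v$ forming an angle $\psi<\pi/2$, put

$$\Gamma(\eta,v)=\frac{\|\eta\|^2}{\langle\eta,v\rangle}v-\eta,\qquad\text{so that }\|\Gamma(\eta,v)\|=\|\eta\|\tan\psi.$$

**Lemma 7.** *Let $d>0$ and $\langle\eta,v\rangle>0$. There is $\beta>0$ such that $g=\beta v-\eta$ satisfies*

$$\beta=\frac{\|g\|^2}{d+\langle g,v\rangle^+},\qquad 0<\|g\|\le\Big(1+\frac1{\cos\psi}\Big)\|\eta\|.$$

*If $d\le\|\eta\|\|v\|\sin^2\psi$, then $\beta$ can be chosen so that, in addition,*

$$z:=\frac{-\langle g,\eta\rangle}{\|\eta\|^2}=\frac d{d+\langle\eta,v\rangle},\qquad \|g-\Gamma(\eta,v)\|=\frac{z\|\eta\|}{\cos\psi}. \tag{18}$$

**Proof.** With $g=\beta v-\eta$, we have

$$\beta(d+\langle g,v\rangle^+)-\|g\|^2=\beta(d+\langle\eta,v\rangle)-\|\eta\|^2+\beta\langle g,v\rangle^-.$$

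This expression is negative at $\beta=0$ and nonnegative at $\hat\beta=\|\eta\|^2/(d+\langle\eta,v\rangle)$. A root in $(0,\hat\beta]$ gives the first claim. At $\hat\beta$, the condition $\langle g,v\rangle\ge0$ is equivalent to $d\cos\psi\le\|\eta\|\|v\|\sin^2\psi$. Under the extra hypothesis, $\hat\beta$ is therefore a root, and substitution gives (18). □

We use the lemma as follows. Given $\alpha>0$ and points $X_k$, set

$$\eta_k=\alpha^{-1}R_{X_k}^{-1}(X_{k+1}),\qquad v_k=R_{X_{k+1}}^{-1}(X_k),\qquad g_0=-\eta_0.$$

Obtain $g_{k+1}$ by applying Lemma 7 to $(d_k,\eta_{k+1},v_k)$, using the choice (18) whenever its hypothesis holds. Each $g_k$ is tangent at $X_k$, and $d_k>0$ as in Lemma 4. Put $f_k=\alpha\sum_{i\ge k}d_i$.

If these sums converge and (5) holds, Lemma 3 and Remark 1 give an objective satisfying Assumption 1. Since $f_{k+1}=f_k-\alpha d_k$, the trial step $\alpha$ always passes (6). Hence IRNCG generates exactly the points $X_k$, for every $\delta$, $\lambda$ and $m$.

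**Theorem 4.** *For every $\alpha\in(0,1]$, there are a function $f$ on $St(6,1)$ satisfying Assumption 1 and a point $X_0$ such that Algorithm 1, with $\bar\alpha_k=\alpha$ and any $\delta,\lambda,m$, has a noncritical accumulation point. Along a subsequence, both $d_k/\|g_k\|^2$ and $d_k/(\|g_k\|\|\eta_k\|)$ tend to zero.*

**Proof.** On a sphere, $R_x^{-1}(y)=y/\langle x,y\rangle-x$ and $\|R_x^{-1}(y)\|=\|R_y^{-1}(x)\|$. Thus the scaling is inactive for $\alpha\le1$, and the construction above applies to Algorithm 1.

*Step 1: the points.* Identify $\mathbb R^6$ with $\mathbb C^3$, equipped with the real inner product. For $l\ge1$, let

$$Z=(0,0,1),\qquad u_l=\big(\cos\tfrac{2\pi l}3,\sin\tfrac{2\pi l}3,0\big),\qquad P_l=R_Z(q^{-l}u_l),$$

and set $P_0=Z$. Put $\hat\eta_l=\alpha^{-1}R_{P_l}^{-1}(P_{l-1})$ and $\hat v_l=R_{P_l}^{-1}(P_{l+1})$, and let $\psi_l$ be their angle. As $q\to\infty$, uniformly in $l$,

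$$q^l\hat v_l=-u_l+o(1),\qquad \alpha q\hat\eta_1=-u_1+o(1),\qquad \alpha q^{l-1}\hat\eta_l=u_{l-1}+o(1)\quad(l\ge2).$$

Fix $q\ge15/\alpha$ so large that $\cos\psi_1>0$ and, for $l\ge2$,

$$\tfrac13\le\cos\psi_l\le\tfrac23,\qquad \|\hat\eta_l\|\ge\tfrac q2\|\hat\eta_{l+1}\|,\qquad \langle\hat\eta_l,u_{l-1}\rangle\ge\tfrac12\|\hat\eta_l\|.$$

Constants below may depend on $q$ and $\alpha$. The vector $G_l=\Gamma(\hat\eta_l,\hat v_l)$ is real and orthogonal to $P_l$, and

$$\|G_l\|\lesssim q^{-l},\qquad \|P_l-P_{l'}\|\asymp q^{-\min\{l,l'\}}\quad(l\ne l',\ l,l'\ge1). \tag{19}$$

Also $G_1\ne0$, because $Z,P_1,P_2$ are linearly independent.

The iterates run through rounds $j=j_0,j_0+1,\dots$. Round $j$ visits

$$X_{j,l}=\exp(\mathrm i\,2^{-j})P_l,\qquad l=N_j,N_j-1,\dots,1,\qquad N_j=3j+2.$$

*Step 2: the gradients.* Index all data by $(j,l)$ and put $z_{j,l}=d_{j,l}/\|\eta_{j,l}\|^2$. We claim that, for large $j_0$,

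$$\|g_{j,l}\|\lesssim q^{-l},\qquad z_{j,l}\lesssim2^{l-N_j},\qquad \|g_{j,l}-G_l\|\lesssim2^{-j}. \tag{20}$$

At $l=N_j$ with $j>j_0$, the incoming vector $v$ tends to $q^{-1}u_1$ as $j\to\infty$, and $u_{N_j-1}=u_1$. Hence $\cos\psi\ge1/3$, and Lemma 7 gives $\|g\|\le4\|\eta\|$ and $z_{j,N_j}\le4$. These bounds also hold at the initial point, and they imply (20) for $l=N_j$.

For $2\le l<N_j$, the pair $(\eta,v)$ is $\exp(\mathrm i\,2^{-j})(\hat\eta_l,\hat v_l)$. Since $\|\hat v_l\|=\alpha\|\hat\eta_{l+1}\|$, we have $\|\eta\|\|v\|\ge\frac{15}2\|\hat\eta_{l+1}\|^2$. If $z_{j,l+1}\le4$, then

$$d_{j,l+1}\le\tfrac8{15}\|\eta\|\|v\|\le\|\eta\|\|v\|\sin^2\psi_l.$$

Thus (18) applies and gives $z_{j,l}\le z_{j,l+1}/2$. By induction, (20) holds down to $l=2$.

At $l=1$, we have $(\eta,v)=(\hat\eta_1,\hat v_1)+O(2^{-j})$ and $d_{j,2}=O(2^{-N_j})$. For large $j_0$, (18) applies again and completes the proof of (20).

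*Step 3: interpolation.* By (20), $d_{j,l}\lesssim2^{l-N_j}q^{-2l}$. Consequently,

$$0<f_{j,l}\lesssim4^{-j},\qquad |f_{j,l}-f_{j,l'}|\lesssim q^{-2\min\{l,l'\}}.$$

Take two iterates $X=X_{j,l}$ and $X'=X_{j',l'}$ with different indices. Their distance $r$ satisfies

$$r^2=\|P_l-P_{l'}\|^2+2\langle P_l,P_{l'}\rangle\big(1-\cos(2^{-j}-2^{-j'})\big).$$

If $j=j'$, both gradients are $O(r)$ and the values differ by $O(r^2)$, so (5) holds.

If $j\ne j'$, then $r\gtrsim\|P_l-P_{l'}\|+2^{-j}+2^{-j'}$, and both values are $O(r^2)$. By (19) and $G_l\perp P_l$, we have $\|G_l-G_{l'}\|\lesssim r$ and $|\langle G_l,P_{l'}\rangle|\lesssim r^2$. Then (20) gives $\|g_{j,l}-g_{j',l'}\|\lesssim r$ and

$$\langle g_{j,l},X'-X\rangle=\cos(2^{-j'})\langle G_l,P_{l'}\rangle+O(r^2)=O(r^2).$$

So (5) holds in this case too.

Finally, $X_{j,1}\to P_1$, $g_{j,1}\to G_1\ne0$, $\eta_{j,1}\to\hat\eta_1\ne0$ and $d_{j,1}\to0$. □

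### 5.3. Failure of the Unscaled Method

With two columns, $\|\mathcal T_k\|/\|s_k\|$ can be arbitrarily large. For this reason, a small trial step cannot replace the scaling.

**Theorem 5.** *For every $\alpha>0$, there are a function $f$ on $St(8,2)$ satisfying Assumption 1 and a point $X_0$ such that IRNCG, with $\bar\alpha_k=\alpha$ and any $\delta,\lambda,m$, satisfies $\inf_k\|g_k\|>0$.*

**Proof.** For small $\sigma>0$, let

$$M=\begin{pmatrix}\sigma&\frac14\\0&\frac14\end{pmatrix},\qquad U=\begin{pmatrix}\frac1\sigma&-\frac1\sigma\\0&4\end{pmatrix},\qquad V=\begin{pmatrix}\frac1\sigma&-\frac1{4\sigma^2}\\0&4+\frac1{4\sigma^2}\end{pmatrix}.$$

Then $MU=I$ and $\operatorname{sym}(M^TV)=I$. There are points $P_i\in St(8,2)$, indexed modulo $4$, with

$$P_i^TP_{i+1}=M,\qquad P_i^TP_{i+2}=\tfrac14I.$$

Indeed, the prescribed $8\times8$ Gram matrix is positive definite, since it differs from the identity by at most $2\|M\|+1/4<1$ in spectral norm. By Lemma 1,

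$$\alpha\hat\eta_i:=R_{P_i}^{-1}(P_{i+1})=P_{i+1}U-P_i,\qquad \hat v_i:=R_{P_i}^{-1}(P_{i-1})=P_{i-1}V-P_i.$$

Both vectors are orthogonal to $P_i$. Therefore, as $\sigma\to0$,

$$\alpha^2\|\hat\eta_i\|^2=\|U\|^2-2\sim\frac2{\sigma^2},\qquad \|\hat v_i\|^2=\|V\|^2-2\sim\frac1{8\sigma^4},$$

$$\alpha\langle\hat\eta_i,\hat v_i\rangle=\tfrac14\langle U,V\rangle-2\sim\frac1{16\sigma^3}.$$

The cosine of their angle tends to $1/8$. Fix $\sigma$ so small that this cosine lies in $(1/16,1/2)$ and $4\|\hat\eta_i\|^2<\langle\hat\eta_i,\hat v_i\rangle$. Then $G_i=\Gamma(\hat\eta_i,\hat v_i)\ne0$.

Choose unit tangent vectors $W_i$ at $P_i$ orthogonal to $G_i$, and put $X_k=R_{P_k}(r2^{-k}W_k)$. By Lemma 1,

$$(\eta_k,v_{k-1})=(\hat\eta_k,\hat v_k)+O(r2^{-k}).$$

For small $r>0$, the cosine of the angle between $\eta_k$ and $v_{k-1}$ stays in $(1/16,1/2)$, and $4\|\eta_{k-1}\|^2<\langle\eta_k,v_{k-1}\rangle$ for all $k\ge1$.

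Let $z_k=d_k/\|\eta_k\|^2$, so that $z_0=1$. If $z_{k-1}\le1$, then $d_{k-1}\le\frac18\|\eta_k\|\|v_{k-1}\|$. Thus (18) applies and gives $z_k\le z_{k-1}/4$. It follows that

$$f_k=O(4^{-k}),\qquad g_k=G_k+O(2^{-k}).$$

Iterates in different residue classes modulo $4$ are uniformly separated, so (5) holds for them. For $k<l$ in the same class,

$$X_k-X_l=r(2^{-k}-2^{-l})W_k+O(r^24^{-k}).$$

For fixed small $r$, this difference has norm $\asymp2^{-k}$. Its inner products with $g_k$ and $g_l$ are $O(4^{-k})$, because $W_k\perp G_k$. Hence (5) holds for all pairs. Each $g_k$ is nonzero and $g_k-G_k\to0$, which proves the theorem. □

## 6. Conclusions

Under the Lipschitz condition of [10], Mei's scaled method has the optimal dimension-free iteration complexity $O(\epsilon^{-2})$, with no change to the algorithm. Its subsequential convergence requires only a $C^1$ objective. The summed estimate (14) takes the place of a sufficient descent or angle condition, and both of those conditions can fail. Over the admissible trial steps, the lower limit cannot be replaced by a limit, and the scaling cannot be removed.

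Theorems 1–3 cover all trial step rules, including the Barzilai–Borwein rule suggested in [10]. Theorems 4 and 5 use constant trial steps, and we have not determined whether the same failures occur under that rule. The extension of Theorem 2(ii) to $m>1$ also remains open.
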